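# On the Number of Non-Dominated Points of Multiple Objective Bottleneck Problems on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study spanning tree and $s$–$t$ path problems on undirected graphs with $n$ edges and a fixed number $p+1$ of objectives, all of bottleneck type. By a result of Gorski, Klamroth and Ruzika, such problems have $\mathcal O(n^p)$ non-dominated points. We construct instances of both problems with $\Omega(n^{0.55p})$ non-dominated points. For three objectives the number can be superlinear, and for four objectives it can be $\Omega(n^{11/5})$. Conversely, we prove the upper bound $\mathcal O(n^{(1-\eta)p})$ for every fixed $p\ge3$, where $\eta>0$ is an absolute, non-explicit constant. From four objectives on, the known exponent can thus be reduced by a constant fraction, but by no more than 45 percent.

*Keywords:* multiple objective optimization, bottleneck, non-dominated set, spanning tree, path, lower bound

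## 1. Introduction

A network or a route is often only as good as its worst link. If links are rated by several criteria, such as bandwidth, delay and risk, each criterion gives rise to a bottleneck objective. The number of optimal trade-offs is then a lower bound on the running time of any algorithm that lists them. In this article we estimate this number for trees and paths.

Let $G=(V,\mathcal E)$ be an undirected graph with $n$ edges, where parallel edges are allowed. The feasible set $\mathcal X$ consists either of all spanning trees or of all paths between two given nodes $s$ and $t$. Given $d=p+1$ cost functions $c^1,\dots,c^d\colon\mathcal E\to\mathbb Z$, we consider

$$\min_{S\in\mathcal X}\ F(S)=\Big(\max_{e\in S}c^1(e),\dots,\max_{e\in S}c^d(e)\Big).$$

We write $y\leqq y'$ and $y<y'$ if the respective inequality holds in every component. A *threshold vector* $y$ is *feasible* if $F(S)\leqq y$ for some $S\in\mathcal X$. The *non-dominated set* $\mathcal Y_N$ is the set of minimal feasible threshold vectors. Let $T_d(n)$ and $P_d(n)$ denote the largest value of $|\mathcal Y_N|$ over all tree and path instances, respectively, with at most $n$ edges. Constants in asymptotic notation may depend on $d$.

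Gorski, Klamroth and Ruzika [1, Lemma 3.1] showed that $|\mathcal Y_N|=\mathcal O(n^p)$, even if the feasible set and one of the objectives are arbitrary. Each of these two freedoms makes the bound tight:

- *One sum objective.* Put $p$ bundles of $n/p$ parallel edges in series. Give the $j$th edge of bundle $i$ weight $n-j$, cost $c^i=j$, and cost zero otherwise. All $(n/p)^p$ paths have different non-dominated outcomes.
- *An arbitrary feasible set.* Take $d$ groups of $m$ elements with the same costs as above, and let all $m$-element sets be feasible. Every non-negative integer vector with sum $m$ is non-dominated.

Neither example applies to trees or paths with bottleneck objectives only. Here the obvious construction puts $\lfloor d/2\rfloor$ independent biobjective instances in series and yields $\Omega(n^{\lfloor d/2\rfloor})$ points. We show that the exponent $\lfloor d/2\rfloor$ is too small for every $d\ge3$, and that the exponent $d-1$ is too large for every $d\ge4$. In both cases the difference grows linearly with $d$.

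Section 2 discusses earlier work and the origin of our tools. Section 3 states the main theorem. Its lower bounds are proved in Section 3.1 and its upper bound in Section 3.2. Section 4 lists the questions that remain open.

## 2. Literature Review

Biobjective path problems with bottleneck objectives were studied by Hansen [2]. Melamed and Sigal [3] examined tricriteria tree and assignment problems numerically. Path problems with three objectives, at least two of bottleneck type, are solved in [4, 5]. Threshold algorithms for any number of bottleneck objectives are given in [1] and, with reoptimization, by Bornstein et al. [6].

Bazgan, Jamain and Vanderpooten [7] bound the number of non-dominated points by the width of a product of chains, which is again of order $n^p$ in our setting. We know of no earlier result that lowers this exponent for trees or paths, or that raises the exponent $\lfloor d/2\rfloor$.

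Our main instances consist of two partial rotations of a finite cycle. They are discrete versions of the pseudogroups of rotations studied by Levitt [8]. The exchange step in Lemma 3.2 is a move of the kind used in the Rips machine [9], and it is related to the periodicity theorem of Fine and Wilf [10]. Fractal parameter sets of such systems have been studied, for example, in [11]. What we need and prove is a count of integer parameters, together with its translation into non-dominated points. Our path construction for three objectives splits indices by residues, as in Batcher's merging networks [12].

The upper bound uses the idea of contracting and deleting edges whose status is fixed over a range of parameters. This idea is taken from Eppstein's offline algorithm for dynamic spanning trees [13]. We also use McDiarmid's inequality [14] and standard facts from geometric measure theory [15].

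## 3. The Bounds

**Theorem 3.1** *Consider undirected graphs with a fixed number $d=p+1\ge2$ of bottleneck objectives.*

1. *Write $d=4k+j$ with $0\le j\le3$, and let $(a_0,a_1,a_2,a_3)=(0,0,1,\frac65)$. Then*
$$T_d(n),\,P_d(n)=\Omega\big(n^{11k/5+a_j}\big).$$
*This exponent is at least $0.55p$, and it exceeds $\lfloor d/2\rfloor$ for $d\ge3$.*
2. *$P_3(n)=\Omega(n^{\log_59})=\Omega(n^{1.365})$, even on series-parallel graphs.*
3. *There is a constant $\eta>0$, independent of $d$, such that for every $d\ge4$*
$$T_d(n),\,P_d(n)=\mathcal O\big(n^{(1-\eta)p}\big).$$

### 3.1. Lower Bounds

A *configuration* of *size* $N$ is a tuple $\sigma=(N,\alpha,b,u,v)$ with integers $1\le b<N$ and $\alpha,u,v\in\mathbb Z_N$. Its graph has node set $\mathbb Z_N$ and $N$ edges, arranged in two *bands*

$$\{i,i+\alpha\}\quad(0\le i<N-b),\qquad\qquad\{u+j,v+j\}\quad(0\le j<b).$$

The first and the last edge of each band are its *end edges*. We call $\sigma$ *good* if the graph is connected and its unique cycle contains all end edges. Deleting any end edge then leaves a spanning tree. The four objectives will control the four ends, so we want many good configurations with the same values of $N$, $\alpha$ and $v-u$.

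Translating the nodes shows that the two involutions

$$\operatorname{flip}(\sigma)=(N,-\alpha,b,u-\alpha,v-\alpha),\qquad\operatorname{swap}(\sigma)=(N,v-u,N-b,-u,\alpha-u)$$

preserve goodness. The next operation changes the size.

**Lemma 3.2** *Let $M,N>b\ge1$ and $1\le u,v\le M+N-2b-1$ be integers. Then $(N,M,b,u,v)$ is good if and only if $(M,N,b,u,v)$ is good.*

*Proof.* Let $\Lambda$ be the graph on $\{0,\dots,M+N-b-1\}$ with the three bands

$$\{i,i+M\}\ \ (0\le i<N-b),\qquad\{i,i+N\}\ \ (0\le i<M-b),\qquad\{u+j,v+j\}\ \ (0\le j<b).$$

The second band is a forest whose components are the residue classes modulo $N$. Contracting it gives the graph of $(N,M,b,u,v)$. Likewise, contracting the first band gives the graph of $(M,N,b,u,v)$. Contracting a forest changes neither whether the graph is connected nor which of the remaining edges lie on a cycle.

By the bounds on $u$ and $v$, the third band avoids the first and the last node. Node $0$ is therefore incident to exactly two edges, namely the first edges of the first two bands. One of them lies on a cycle if and only if the other does. The same holds for the last edges of these bands. □

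Let $\mathcal G$ be the set of good configurations with $2b\ge N$. It is closed under flips and contains $(2,1,1,0,1)$. A good configuration has no loops, so we may use representatives $0<\alpha<N$ and $1\le u,v\le N$. Let $\mathcal P$ be the set of coprime pairs $(g,h)$ with $g\ge2h\ge2$.

**Lemma 3.3** *For $\sigma\in\mathcal G$ and $(g,h)\in\mathcal P$, put $\ell(x)=g$ if $x\le\alpha$ and $\ell(x)=g-h$ otherwise. To each such choice of $\sigma$ and $(g,h)$ one can assign $2\ell(u)\ell(v)$ elements of $\mathcal G$ of size $gN+h\alpha$, called children of $\sigma$, so that no element of $\mathcal G$ is assigned twice.*

*Proof.* Write $g/h=[k_1;k_2,\dots,k_m]$ as a continued fraction with $k_m\ge2$. Note that $k_1\ge2$. Define

$$N_{-1}=\alpha,\qquad N_0=N,\qquad N_j=k_jN_{j-1}+N_{j-2}\quad(1\le j\le m).$$

Then $N_m=gN+h\alpha$ and $N_1>2N>2b$. For $x\in\{u,v\}$, let $L_0(x)=\{x\}$, and let $L_1(x)$ consist of the integers in $[1,N_1-N]$ that are congruent to $x$ modulo $N$. For $j\ge2$, let $L_j(x)$ consist of the integers in $[1,N_j]$ that are congruent modulo $N_{j-1}$ to an element of $L_{j-1}(x)$.

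The elements of $L_j(x)$ are at most $N_j+N_{j-1}-2b-1$. For $j=1$ this follows from $b\le N-1$, and for $j\ge2$ from $N_{j-1}>2b$. Since $N_j\equiv N_{j-2}\pmod{N_{j-1}}$, Lemma 3.2 shows by induction that

$$(N_j,N_{j-1},b,\tilde u,\tilde v)\ \text{ is good for all }\ \tilde u\in L_j(u),\ \tilde v\in L_j(v).$$

We have $|L_1(x)|=k_1$ if $x\le\alpha$ and $|L_1(x)|=k_1-1$ otherwise. For $j\ge2$, the identity $L_{j-1}(x)\cap[1,N_{j-2}]=L_{j-2}(x)$ gives $|L_j(x)|=k_j|L_{j-1}(x)|+|L_{j-2}(x)|$. This is the recursion for the numerators and denominators of convergents, so $|L_m(x)|=\ell(x)$.

For each of the $\ell(u)\ell(v)$ configurations $\tau$ obtained for $j=m$, take $\operatorname{swap}(\tau)$ and $\operatorname{swap}(\operatorname{flip}(\tau))$ as children. They lie in $\mathcal G$ because $N_m>2b$.

All choices can be recovered from a child. First undo the swap. Since $N_{m-1}<N_m/2$, the second entry reveals whether a flip was applied, and so we obtain $\tau$. The Euclidean algorithm applied to $N_m,N_{m-1}$ produces the numbers $N_j$ in decreasing order, and $N_0$ is the first of them that is at most $2b$. This determines $N$, $\alpha$ and $(g,h)$. Finally, reducing $\tilde u,\tilde v$ successively modulo $N_{m-1},\dots,N_0$, with least positive representatives, gives $u,v$. □

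**Lemma 3.4** *There is a constant $C_0$ with the following property. For every $R\ge2$ there are $N\in(R,C_0R]$ and $\alpha,\beta\in\mathbb Z_N$ such that $(N,\alpha,b,u,u+\beta)\in\mathcal G$ for $\Omega(R^{6/5})$ pairs $(b,u)$.*

*Proof.* Let $\omega=21/5$, and give a configuration of size $N$ the weight $N^{-\omega}$. Fix $(g,h)\in\mathcal P$ and consider $\sigma\in\mathcal G$ together with $\operatorname{flip}(\sigma)\ne\sigma$. The condition $u\le\alpha$ holds in exactly one of these two configurations, and so does $v\le\alpha$. Hence the product of their numbers of children is $4g^2(g-h)^2$. The two sizes of the children have arithmetic mean $(g+h/2)N$. Applying the inequality of arithmetic and geometric means twice, we find that the children have total weight at least

$$4g(g-h)(g+h/2)^{-\omega}N^{-\omega}.$$

The two parents have total weight $2N^{-\omega}$. Passing to all children thus multiplies the weight by at least

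$$A=2\sum_{(g,h)\in\mathcal P}g(g-h)(g+h/2)^{-\omega}.$$

We claim that $A>1$. The function $\varphi(y)=(1-y)(1+y/2)^{-\omega}$ is decreasing and convex on $[0,\frac12]$, and $\varphi(\frac14)=\frac34(\frac89)^\omega>\frac9{20}$. Hence $\int_0^{1/2}\varphi>\frac9{40}$. Put $q=\lfloor g/2\rfloor$. The trapezoidal rule overestimates integrals of convex functions, so

$$\sum_{h=1}^q\varphi(h/g)\ \ge\ g\int_0^{q/g}\varphi+\frac{\varphi(q/g)}2-\frac12\ \ge\ g\int_0^{1/2}\varphi-\frac12\ \ge\ \frac{9g}{40}-\frac12 .$$

The summands of $A/2$ equal $g^{-11/5}\varphi(h/g)$. Dropping the coprimality condition therefore multiplies the sum by $\zeta(11/5)$. With $\zeta(6/5)=5.59\ldots>\frac{11}2$ and $\zeta(11/5)=1.49\ldots<\frac32$ we obtain

$$\frac{\zeta(11/5)}2\,A\ \ge\ \frac9{40}\big(\zeta(6/5)-1\big)-\frac12\big(\zeta(11/5)-1\big)\ >\ \frac{61}{80}\ >\ \frac{\zeta(11/5)}2 .$$

This proves the claim.

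Choose a finite part of $\mathcal P$ whose contribution $A_0$ to $A$ exceeds $1$, and let $C_0$ be the largest value of $g+h$ in this part. Let $Z(R)$ be the total weight of the elements of $\mathcal G$ of size at most $R$. Lemma 3.3 gives $Z(C_0R)\ge A_0Z(R)$, and so

$$Z(C_0R)-Z(R)\ge(A_0-1)2^{-\omega}.$$

Thus $\Omega(R^{21/5})$ elements of $\mathcal G$ have size in $(R,C_0R]$. They have at most $(C_0R)^3$ different triples $(N,\alpha,v-u)$, and the pigeonhole principle completes the proof. □

*Proof of Theorem 3.1(1).* Let first $d=4$. Take $N,\alpha,\beta$ from Lemma 3.4 with $R=n/(8C_0)$. Let $G$ have node set $\mathbb Z_N$ and, for $0\le i,j<2N$, the edges

$$e_i=\{i,i+\alpha\}\ \text{ with costs }(i,0,0,2N-i),\qquad e'_j=\{j,j+\beta\}\ \text{ with costs }(0,j,2N-j,0).$$

Choose one of the pairs $(b,u)$ from the lemma and a shift $z\in\{0,\dots,N-1\}$. Put $z'=(u+z)\bmod N$ and

$$y=(z+N-b-1,\ z'+b-1,\ 2N-z',\ 2N-z).$$

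This gives $\Omega(n^{11/5})$ different vectors $y$. The edges whose cost vector is $\leqq y$ form a translate $G_y$ of the graph of a good configuration. Lowering a component of $y$ by one deletes exactly one end edge.

*Trees.* We have $b\ge2$ since $N>2$. The edges admitted by $y-(0,1,0,0)$ form a spanning tree with exactly this objective vector. No other tree is admitted, so the vector is non-dominated.

*Paths.* Label the edges of $G$ independently and uniformly by $\chi(e)\in\mathbb Z_2$. The cycle of $G_y$ has odd label sum with probability $\frac12$. Fix labels for which this happens for at least half of the vectors $y$. Form the double cover on $\mathbb Z_N\times\mathbb Z_2$, in which an edge $e=\{i,j\}$ is replaced by the two edges $\{(i,\epsilon),(j,\epsilon+\chi(e))\}$, $\epsilon\in\mathbb Z_2$, with the costs of $e$. It has $8N\le n$ edges. Let $s=(0,0)$ and $t=(0,1)$.

If the cycle of $G_y$ has odd label sum, the cover of $G_y$ is connected, so $y$ is feasible. Lowering any component of $y$ leaves a forest in $G$, and the cover of a forest does not connect $s$ to $t$. Hence $y$ is non-dominated.

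For $d=3$, drop the fourth objective and use only $z=0$. The same arguments give $\Omega(n^{6/5})$ points. For $d=2$, use $n$ parallel edges with costs $(i,n-i)$, and for a single objective use one edge.

For general $d$, split the objectives into $k$ groups of four and at most one smaller group. Build an instance for each group, with cost zero in all other objectives, and put these instances in series. The non-dominated set is the product of their non-dominated sets. □

*Proof of Theorem 3.1(2).* Let each of $x_1,x_2,x_3$ range over $3^k+1$ consecutive integers, and let $m\in\mathbb Z$. We claim that the condition $x_1+x_2+x_3\ge m$ can be written as an $(\wedge,\vee)$-formula with at most $9\cdot5^k$ leaves of the form $[x_i\ge a]$.

For $k=0$ there are at most three minimal solutions, and the claim is clear. For $k\ge1$ we translate $x_1$ so that $m=2$, and we put

$$D_j=\sum_{i=1}^3\Big\lfloor\frac{x_i+j}3\Big\rfloor-j\qquad(j=0,1,2).$$

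Let $D=x_1+x_2+x_3$. Then $D_0+D_1+D_2=D-3$ and $(D-6)/3\le D_j\le D/3$. If $D\in\{1,2\}$, all $D_j$ therefore lie in $\{-1,0\}$, and exactly $D$ of them are zero. The $D_j$ are monotone on $\mathbb Z^3$, so $D\ge2$ holds if and only if at least two of the conditions $U_j=[D_j\ge0]$ hold. This is expressed by

$$(U_0\wedge U_1)\vee\big((U_0\vee U_1)\wedge U_2\big).$$

Each $\lfloor(x_i+j)/3\rfloor$ takes $3^{k-1}+1$ consecutive values, and a lower threshold on it is a lower threshold on $x_i$. The claim follows by induction.

Now take $m=3^k$ and $0\le x_i\le3^k$. Read $\wedge$ as series and $\vee$ as parallel composition. A leaf $[x_i\ge a]$ becomes an edge with $c^i=\max\{a,0\}$ and all other costs zero. The graph has $\mathcal O(5^k)$ edges, and all $\Omega(9^k)$ non-negative integer vectors with sum $3^k$ are non-dominated. □

### 3.2. Upper Bounds

We cover the non-dominated set by boxes on which the objectives do not interact, and we then bound the number of boxes.

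An *ordered graph* $H$ is a multigraph whose edges are partitioned into $d$ sequences $e_{i,1},\dots,e_{i,m_i}$, called *colors*. Its *grid* is $\prod_i\{0,\dots,m_i\}$. For $x\in\mathbb R^d$, let $H_x$ be the spanning subgraph with the edges $e_{i,j}$, $j\le x_i$. Let $r(x)$ be the size of a maximal forest of $H_x$, and let $\nu(x)$ be the number of edges of $H_x$ minus $r(x)$. We write $(a,x_{-i})$ for the vector $x$ with its $i$th component replaced by $a$. The increment

$$\nu(j,x_{-i})-\nu(j-1,x_{-i})\in\{0,1\}$$

indicates whether $e_{i,j}$ closes a cycle. It is non-decreasing in $x_{-i}$, that is, $\nu$ is supermodular.

Let $Q=[l,h]$ be a box in the grid. An edge $e_{i,j}$ *belongs* to $Q$ if $l_i<j\le h_i$. Such an edge is *redundant* if its increment is $1$ throughout $Q$, *free* if it is $0$ throughout $Q$, and *undecided* otherwise. The number of undecided edges of color $i$ is

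$$w_i(Q)=\nu(h)-\nu(l_i,h_{-i})-\nu(h_i,l_{-i})+\nu(l).\tag{1}$$

We call $w(Q)=\max_iw_i(Q)$ the *width* of $Q$. Boxes of width zero are *flat*. On a flat box, $\nu$ and $r$ are *separable*, meaning that they are sums of functions of one coordinate each.

**Lemma 3.5** *Let $Q$ be a box. For $x\in Q$, let $\pi_i(x)$ be the number of edges $e_{i,j}$ with $j\le x_i$ that are undecided in $Q$. There is a connected loopless ordered graph $H'$ with $w_i(Q)$ edges of color $i$ such that $\nu(x)-\nu'(\pi(x))$ is separable on $Q$. Its function $\nu'$ vanishes on the coordinate axes. The preimage under $\pi$ of a box of $H'$ is a box of the same width.*

*Proof.* Contract $H_l$ and delete all edges outside $H_h$. On $Q$ this changes $\nu$ by a constant. Now remove the decided edges one at a time. Deleting a redundant edge $e_{i,j}$ lowers $\nu(x)$ by one exactly if $x_i\ge j$. Contracting a free edge $e_{i,j}$ does not change $\nu(x)$, because the edge is not a loop and its ends are not connected in $H_x$ for $x_i<j$. Neither operation changes the increment of any other edge. Finally, identify one node from each component, which creates no cycles.

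The remaining edges have the same increments as before, which gives the statement on preimages. They are all undecided, so each color forms a forest. □

A *weak antichain* is a set without two points $x<x'$. For an integer $B\ge1$, let $C(B)$ be the least number such that every weak antichain in every box of width at most $B$, in every ordered graph with $d$ colors, can be covered by at most $C(B)$ flat boxes.

The map $\pi$ sends weak antichains to weak antichains. By Lemma 3.5, and by appending pendant edges to the colors, it suffices in this definition to consider the full grids of connected loopless graphs with exactly $B$ edges per color. Single points are flat, and a weak antichain meets each line in direction $(1,\dots,1)$ at most once. Hence $C(B)\le d(B+1)^{d-1}$.

**Lemma 3.6** *For a tree or path instance with $n$ edges, the set $\mathcal A=\prod_ic^i(\mathcal E)$ has at most $C(n)$ minimal feasible and at most $d\,C(n)$ maximal infeasible elements. In particular, $|\mathcal Y_N|\le C(n)$.*

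*Proof.* Replace every edge by a path of $d$ edges, one of each color, and sort color $i$ by $c^i$. For $y\in\mathcal A$, let $x_i(y)$ be the number of edges with $c^i(e)\le y_i$. Put $U=V$ for trees and $U=\{s,t\}$ for paths. Then $y$ is feasible if and only if $U$ lies in one component of $H_{x(y)}$.

Let $r^+(x)\ge r(x)$ be the size of a maximal forest after a fixed tree on $U$ has been added to $H_x$. The set $U$ is connected in $H_x$ if and only if $r^+(x)=r(x)$. Suppose that this holds for two points $x,x'$ of a flat box, and denote their componentwise minimum and maximum by $x\wedge x'$ and $x\vee x'$. Since $r^+$ is submodular and $r$ is separable on the box,

$$r^+(x\wedge x')\le r(x)+r(x')-r(x\vee x')=r(x\wedge x').$$

The vectors $y\in\mathcal A$ that are mapped into a given flat box thus form a box in which the feasible vectors are closed under minima. Such a box has at most one minimal feasible element, and hence at most $d$ maximal infeasible elements. Both sets in the statement are mapped to antichains, each of which is covered by at most $C(n)$ flat boxes. □

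We first bound $C(B)$ for large $d$. A dense graph has many redundant edges, while a sparse graph has many nodes of small degree, and these produce free edges.

**Lemma 3.7** *There are absolute constants $\eta_0>0$ and $d_0$ such that $C(B)=\mathcal O(B^{(1-\eta_0)d})$ for every $d\ge d_0$.*

*Proof.* Put $\delta=2^{-80}$, $K=4/\delta$ and $R=K^2$. Let $B$ be a multiple of $R$ and $W=B/R$. Let $H$ be connected and loopless with $B$ edges per color. We show that, for an absolute constant $\gamma<1$ and all large $d$, its grid can be covered by at most $(\gamma R)^d$ boxes of width at most $W$. This gives $C(B)\le(\gamma R)^dC(B/R)$, and the lemma follows by iteration.

*Case 1: $H$ has at most $dB/4$ nodes.* We choose the intervals of a box one color after another. If the lower ends $l_1,\dots,l_{i-1}$ have been chosen, let

$$g_i(j)=r(l_1,\dots,l_{i-1},j,0,\dots,0)-r(l_1,\dots,l_{i-1},0,0,\dots,0).$$

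Cut $\{0,\dots,B\}$ into the maximal intervals on which $k_i=\lfloor g_i/W\rfloor$ is constant. At most $W$ edges belonging to such an interval increase $g_i$, and the others are redundant in the resulting box. The box is determined by $(k_1,\dots,k_d)$, and $W\sum_ik_i\le r(l)\le dB/4$. The number of boxes is therefore at most

$$\binom{dR/4+d}{d}\le\big(e(R/4+1)\big)^d\le(0.7R)^d .$$

*Case 2: $H$ has more than $dB/4$ nodes.* At most $dB/8$ nodes have degree above $16$. At most $dB/16$ nodes meet one of the first $B/32$ edges of some color. For each of the at least $dB/16$ remaining nodes $v$, choose a color that occurs at $v$, and let $e_v$ be the first edge of this color at $v$.

Choose $k_1,\dots,k_d$ independently and uniformly from $\{0,\dots,K-1\}$, and consider the cell $Q=\prod_i[k_iB/K,(k_i+1)B/K]$. Call $v$ *lonely* if $e_v$ belongs to $Q$ and $k_j<K/32$ for each of the at most $15$ other colors $j$ at $v$. Then $v$ is isolated until $e_v$ is inserted, so $e_v$ is free in $Q$. The number $Y$ of lonely nodes satisfies

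$$\mathbb E\,Y\ge\frac{dB}{16}\cdot\frac{32^{-15}}K=\frac{2\delta dB}K .$$

Changing one $k_j$ changes $Y$ by at most $2B$, as only nodes that meet color $j$ are affected. McDiarmid's inequality [14] thus gives $\Pr[Y\le\mathbb EY-a]\le\exp(-2a^2/(d(2B)^2))$ for $a>0$. Hence $Y<\delta dB/K$ holds for a fraction of at most $\exp(-\delta^2d/(2K^2))$ of the cells. We cover each of these cells by $K^d$ boxes of side length $W$.

Every other cell has at least $Y/2$ free edges, so that $\sum_iw_i(Q)\le(1-\delta/2)dB/K$. By cutting each color according to its undecided edges, we cover the cell by at most

$$\prod_i\big(w_i(Q)/W+1\big)\le\big((1-\delta/2)K+1\big)^d=\big((1-\delta/4)K\big)^d$$

boxes of width at most $W$. In total we use at most $R^d\big(e^{-\delta^2d/(2K^2)}+(1-\delta/4)^d\big)$ boxes, as required. □

For the remaining values of $d$ we use compactness. A *limit function* is a locally uniform limit on $\mathbb R^d$ of functions

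$$x\mapsto\big(\nu_k(a_k+B_kx)-\nu_k(a_k)\big)/B_k,$$

where $\nu_k$ belongs to an ordered graph, $a_k\in\mathbb R^d$ and $B_k\to\infty$. These functions are $1$-Lipschitz in the $\ell_1$-norm up to an error of $d/B_k$. Hence every such sequence has a convergent subsequence, and limit functions are Lipschitz and supermodular.

Applying (1) to a limit function defines widths of real boxes. Here $w_i(Q)$ lies between zero and the $i$th side length of $Q$. We write $|z|=\sum_iz_i$ for $z\geqq0$. The next lemma shows that graphs cannot imitate the second example from the introduction, even approximately.

**Lemma 3.8** *Let $d\ge4$. No limit function is the sum of a separable function and $\max\{0,\lambda^\top x\}$ with $\lambda>0$.*

*Proof.* Suppose otherwise. Put $z_i=\lambda_ix_i+1/d$, so that $\lambda^\top x=|z|-1$. Apply Lemma 3.5 to those boxes of the approximating graphs that correspond to $z\in[0,1]^d$, and write $B=B_k$. Formula (1), applied to the box truncated at $z_i$, gives $\pi_i=Bz_i+o(B)$. Hence $\nu'(Bz)-B\max\{0,|z|-1\}$ is separable up to a uniform error $o(B)$. It vanishes on the axes and is therefore $o(B)$ on $[0,1]^d$. It follows that $r'(Bz)=B\min\{|z|,1\}+o(B)$. Since $H'$ is connected, it has $B+o(B)$ nodes, and

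$$H'_{Bz}\ \text{ has }\ B\max\{0,1-|z|\}+o(B)\ \text{ components.}\tag{2}$$

From now on we use only the colors $1,\dots,4$. Fix $z$ with $\kappa=1-|z|>0$. For a component $D$ of $H'_{Bz}$, let $\tau_i(D)>0$ be the least increase of $z_i$ that adds an edge meeting $D$. Put $\tau_i(D)=\kappa$ if no increase of at most $\kappa$ does so.

Let $\varepsilon>0$ and suppose that $\sum_{i\le4}\tau_i(D)>\kappa+\varepsilon$. Let $u_i$ be the largest multiple of $\varepsilon/4$ strictly below $\tau_i(D)$. Then $D$ is still a component at $z+u$, and $|z+u|\ge1$. The number of possible vectors $u$ is bounded, so by (2) only $o(B)$ components are of this kind. As $\varepsilon$ was arbitrary,

$$\sum_{i=1}^4\int_0^\kappa n_i(a)\,da=\sum_D\sum_{i=1}^4\tau_i(D)\le\kappa^2B+o(B),$$

where $n_i(a)$ is the number of components with $\tau_i(D)>a$.

An edge meets at most two components, so $n_i(a)\ge(\kappa-2a)B-o(B)$. The four integrals over $[0,\kappa/2]$ thus already contribute at least $\kappa^2B-o(B)$. Since $n_i$ is non-increasing,

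$$n_i(a)=o(B)\quad\text{for every fixed }a\in(\kappa/2,\kappa).\tag{3}$$

Let $U_i$ be the set of nodes that meet none of the first $0.35B$ edges of color $i$. Then $|U_i|\ge0.3B-o(B)$. Apply (3) with $z_j=0.35$, all other coordinates zero, $\kappa=0.65$ and $a=0.35$. This gives $|U_i\cap U_j|=o(B)$ for $i\ne j$. So $H'$ has at least $1.2B-o(B)$ nodes, a contradiction. □

**Lemma 3.9** *Let $d\ge4$, let $\nu$ be a limit function, and let $X\subset\mathbb R^d$ be a non-empty compact weak antichain. Then $X$ can be covered by finitely many open boxes $Q_j$ with $\sum_jw(Q_j)^{d-1}<1$.*

*Proof.* The boundary $\Gamma$ of $X+\mathbb R^d_{\ge0}$ contains $X$ and is a Lipschitz graph over the hyperplane orthogonal to $(1,\dots,1)$. "Almost every" will refer to $(d-1)$-dimensional Hausdorff measure on $\Gamma$. By Rademacher's theorem, $\Gamma$ has a tangent hyperplane $z+\Pi$ at almost every point $z$. Here $\Pi=\{x:\lambda^\top x=0\}$ with $\lambda\geqq0$ and $\lambda\ne0$.

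Since $\nu$ is supermodular, the distributions $\partial_i\partial_j\nu$, $i\ne j$, are non-negative Radon measures. Let $\mu$ be the restriction of their sum to $\mathbb R^d\setminus\Gamma$. A Radon measure that vanishes on $\Gamma$ gives mass $o(\rho^{d-1})$, as $\rho\to0$, to the ball of radius $\rho$ around almost every $z\in\Gamma$ [15, Theorem 2.56]. Call $z$ *regular* if it has this property and a tangent hyperplane.

Let $z$ be regular. Along some sequence $\rho\to0$, the functions $\nu_\rho(x)=(\nu(z+\rho x)-\nu(z))/\rho$ converge locally uniformly to a function $\tilde\nu$. By a diagonal argument, $\tilde\nu$ is a limit function. If $E$ is compact and disjoint from $\Pi$, then $z+\rho E$ misses $\Gamma$ for small $\rho$, and so

$$(\partial_i\partial_j\nu_\rho)(E)\le\rho^{1-d}\mu(z+\rho E)\to0 .$$

The mixed derivatives of $\tilde\nu$ therefore vanish outside $\Pi$. Thus $\tilde\nu$ is separable on each of the two half-spaces bounded by $\Pi$. Denote its widths by $\tilde w$. We claim that $\Pi\cap[-1,1]^d$ has finite covers by open boxes for which $\sum\tilde w^{d-1}$ is arbitrarily small.

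Suppose first that $\lambda_j=0$ for some $j$. The increments of $\tilde\nu$ in direction $j$ do not depend on $x_{-j}$ within either half-space, and they agree on $\Pi$. Hence $\tilde w_j=0$ for all boxes. We can cover $\Pi\cap[-1,1]^d$ by $\mathcal O(R^{d-2})$ open boxes with side length $1/R$ in all directions except $j$. This gives $\sum\tilde w^{d-1}=\mathcal O(1/R)$.

Now suppose that $\lambda>0$. The difference of the two separable expressions for $\tilde\nu$ can be written as $\sum_i\psi_i(\lambda_ix_i)$, with continuous $\psi_i$ and $\psi_i(0)=0$. It vanishes on $\Pi$. Points of $\Pi$ with two non-zero coordinates show that $\psi_i(a)=-\psi_j(-a)$ for $i\ne j$, so all $\psi_i$ coincide. Points with three non-zero coordinates show that this common function is additive, and hence linear. Therefore $\tilde\nu$ is a separable function plus $\theta\max\{0,\lambda^\top x\}$, where $\theta\ge0$ by supermodularity. Lemma 3.8 forces $\theta=0$, so all widths $\tilde w$ vanish. This proves the claim.

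Fix $\varepsilon>0$. By the claim and the convergence of $\nu_\rho$ and of $(\Gamma-z)/\rho$, every regular $z$ has a radius $\rho\le1$ such that $\Gamma\cap(z+[-\rho,\rho]^d)$ has a finite cover by open boxes with $\sum w^{d-1}\le\varepsilon\rho^{d-1}$. By Vitali's covering lemma, countably many of these cubes cover the regular points of $X$ while the concentric cubes of radius $\rho/5$ are disjoint. Each of the smaller cubes contains a part of $\Gamma$ of measure $\Omega(\rho^{d-1})$. Hence $\sum\rho^{d-1}$ is bounded independently of $\varepsilon$.

The other points of $X$ form a null set. Since width is at most side length, they can be covered by countably many open cubes with $\sum w^{d-1}\le\varepsilon$. Altogether we obtain an open cover of $X$ with $\sum w^{d-1}=\mathcal O(\varepsilon)$. Choose $\varepsilon$ small and pass to a finite subcover. □

*Proof of Theorem 3.1(3).* Fix $d\ge4$. We first show that $C(B)=\mathcal O(B^{d-1-\varepsilon_d})$ for some $\varepsilon_d>0$. Otherwise $C(B)/B^{d-1-1/k}$ is unbounded for every $k\ge1$, and there are integers $B_k\ge k$ with

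$$C(B)\le(B/B_k)^{d-1-1/k}\,C(B_k)\qquad\text{for }1\le B\le B_k.\tag{4}$$

Choose an ordered graph with $B_k$ edges per color and a weak antichain $X_k$ in its grid that requires $C(B_k)$ flat boxes. Along a subsequence, $\nu_k(B_kx)/B_k$ converges to a limit function $\nu$, and $X_k/B_k$ converges in the Hausdorff metric to a compact weak antichain $X$.

Take the boxes $Q_j$ from Lemma 3.9. For large $k$, the boxes $B_kQ_j$ cover $X_k$. Rounding their corners down and clipping them to the grid gives a cover of $X_k$ by grid boxes of widths $W_j=B_k(w(Q_j)+o(1))$, where $W_j\le B_k$. By (4),

$$C(B_k)\le\sum_jC(\max\{W_j,1\})\le C(B_k)\Big(\sum_jw(Q_j)^{d-1}+o(1)\Big)<C(B_k),$$

a contradiction.

Now let $d_1\ge\max\{5,d_0,2/\eta_0\}$. For $d\ge d_1$ we have $(1-\eta_0)d\le(1-\eta_0/2)(d-1)$. Let $\eta$ be the minimum of $\eta_0/2$ and of the finitely many numbers $\varepsilon_d/(d-1)$ with $4\le d<d_1$. Together with Lemma 3.7 this gives $C(n)=\mathcal O(n^{(1-\eta)(d-1)})$ for every $d\ge4$. Lemma 3.6 completes the proof. □

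The analysis of the threshold algorithm in [1] allows for $n^p$ subproblems. Their number can be reduced as well. The following statement counts subproblems only, not the work needed to select them.

**Corollary 3.10** *Consider tree or path problems on undirected graphs with a fixed number $p+1\ge4$ of bottleneck objectives. One efficient solution for each non-dominated point can be found with $\mathcal O(n^{(1-\eta)p}\log n)$ calls to a routine that, given $y$, returns some $S\in\mathcal X$ with $F(S)\leqq y$ or reports that there is none.*

*Proof.* Choose $y\in\mathcal A$ that is neither $\geqq$ a known minimal feasible vector nor $\leqq$ a known maximal infeasible vector, and test it. If it is feasible, minimize its components one after another by binary search while keeping it feasible. Otherwise maximize them while keeping it infeasible. This yields a new vector of one of the two kinds after $\mathcal O(\log n)$ calls. When no such $y$ is left, all of $\mathcal Y_N$ is known. By Lemma 3.6 there are at most $(d+1)C(n)$ rounds. □

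## 4. Conclusions and Future Research

For spanning trees and undirected paths with $p+1\ge4$ objectives, all of bottleneck type, the worst-case size of the non-dominated set has an exponent between $0.55p$ and $(1-\eta)p$. The bound $\mathcal O(n^p)$ of [1] is therefore never tight for these problems. It cannot, however, be replaced by the bound $\mathcal O(n^{\lfloor(p+1)/2\rfloor})$ that independent pairs of objectives would suggest.

We have not determined the exact exponents. The constant in Lemma 3.7 is very small, and the compactness argument gives no explicit value for $\eta$. The lower bound can probably be raised, because Lemma 3.3 uses only some of the available exchange steps.

For three objectives we obtain the lower bounds $\Omega(n^{6/5})$ for trees and $\Omega(n^{\log_59})$ for paths, but no improvement of $\mathcal O(n^2)$. In the proof that the exponent is below $d-1$, the assumption $d\ge4$ is needed only for Lemma 3.8. Extending that lemma to three colors would thus give a subquadratic bound.
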